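# Approximating the Density Ratio of Mutual Information with Free Marginal Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information is determined by the ratio $g_0$ of a joint distribution to the product of its marginals. Suzuki, Sugiyama, Sese and Kanamori (2008) showed that $g_0$ can be estimated in Hellinger distance at the rate $n^{-1/(2+\gamma)}$ plus the approximation error of the model. Their theorem needs several boundedness conditions and an entropy exponent $\gamma<2$. We construct an estimator for which the model has to be accurate only *up to unknown factors* $a(x)b(y)$. Although these factors have infinite entropy, they add only a multiple of $\mathbb E\min\{1,g_0\log n/n\}$ to the squared Hellinger risk. The bound is non-asymptotic, has a universal constant, places no condition on $g_0$, and covers every $\gamma>0$. A lower bound, valid for every dependence structure, shows that the additional term is necessary up to a logarithmic factor and an additive $1/n$. The estimator is not computationally efficient.

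## 1. Introduction

Many learning tasks, from selecting features to training contrastive representations, rest on measuring how two random variables depend on each other. Let $P$ be their joint distribution and $Q=\mu\otimes\nu$ the product of its marginals. The *mutual information* is

$$I(X,Y)=\int\log g_0\,\mathrm dP,\qquad g_0:=\frac{\mathrm dP}{\mathrm dQ}.$$

Suzuki et al. (2008) proposed to fit the *density ratio* $g_0$ by maximum likelihood over a cone generated by non-negative basis functions. The main theorem for their method, MLMI, states that

$$h_Q(\widehat g_n,g_0)=\mathcal O_p\big(n^{-\frac1{2+\gamma}}+h_Q(g_n^*,g_0)\big).\tag{1}$$

Here $h_Q$ is the Hellinger distance, $g_n^*$ maximizes the expected log-likelihood over the feasible set, and $\gamma<2$ is a bracketing exponent. The theorem assumes that $g_0$ is bounded and that $g_0/g_n^*$ is bounded above and below. The basis functions must be uniformly bounded, with means bounded away from zero. Later analyses admit unbounded ratios under tail conditions, but they still ask the model to approximate $g_0$ itself.

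This is a heavy demand, because $g_0$ changes with the marginals. Even if $p(y|x)$ is known exactly, $g_0=p(y|x)/p(y)$ contains an unknown function. More generally, reweighting $P$ by a function of $x$ and a function of $y$ multiplies $g_0$ by *marginal factors* $a(x)b(y)$. Adding all such factors to the model generally makes its entropy infinite, so (1) no longer applies.

In this paper, we show that the marginal factors need not be modelled. We obtain the stochastic term of (1) together with the approximation error $\inf_{g,a,b}h_Q(agb,g_0)$. The latter can vanish while the error of MLMI stays bounded away from zero. The conditions listed above are also removed, and any $\gamma>0$ is allowed. Such a bound requires a new estimator, since it is false for MLMI (Section 4).

## 2. Approximating the Density Ratio up to Marginal Factors

This section sets up the problem, describes the estimator, and states the upper and lower bounds.

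### 2.1 Formulation

We observe $n$ i.i.d. pairs from $P$ on a product of two measurable spaces. We write $Pf=\int f\,\mathrm dP$ and $(agb)(x,y)=a(x)g(x,y)b(y)$. For non-negative functions, let

$$h_Q^2(g,g'):=Q(\sqrt g-\sqrt{g'})^2.$$

The bracketing number $N_{[]}(\epsilon,\mathcal G,h_Q)$ is the least number of sets $\{g:\underline g\le g\le\overline g\}$ with $h_Q(\underline g,\overline g)\le\epsilon$ that cover $\mathcal G$. The letters $c,C$ denote positive universal constants whose values may change from line to line.

The cost of the marginal factors is expressed through

$$\chi_t=\chi_t(P):=P\min\{1,g_0/t\},\qquad \rho_n:=\chi_{n/\log n}\le\chi_n\log n.$$

As $t$ grows, $\chi_t$ decreases to zero and $t\chi_t$ is non-decreasing. Moreover,

$$1/2\le t\chi_t\le Pg_0\qquad(t\ge1),\tag{2}$$

where the first inequality follows from $\chi_1\ge Q[g_0^2/(1+g_0)]$ and Jensen's inequality. Thus $\rho_n\to0$ for every $P$, and $\rho_n=\mathcal O(\log n/n)$ whenever $g_0\in L_2(Q)$.

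### 2.2 Estimation of the Density Ratio Function

The input is a sequence of models $\mathcal G_1,\mathcal G_2,\dots$, which may all be equal. Let $n\ge22$ and $m=\lfloor n/11\rfloor$, so that $n\le22m$. Form eleven disjoint blocks of $m$ pairs. One block stays paired, and its empirical mean is denoted by $P_m$. The other ten form five *grids*, each taking its $x$'s from one block and its $y$'s from another. A grid therefore consists of independent $x_1,\dots,x_m\sim\mu$ and $y_1,\dots,y_m\sim\nu$. Each stage below uses its own grid.

**Stage 1 (listing).** For $w\ge0$, put

$$\Phi_m(w):=\min_{I,J\subset\{1,\dots,m\}}\Big\{\frac{|I|+|J|}m+\frac1{m^2}\sum_{i\notin I,\,j\notin J}w(x_i,y_j)\Big\},$$

and let $d_m(g,g'):=\Phi_m((\sqrt g-\sqrt{g'})^2)$. In the class $\{g\wedge n:g\in\mathcal G_l\}$, choose $k_{l,1}$ arbitrarily. Then choose $k_{l,t+1}$ in this class to maximize $\min_{j\le t}d_m(\cdot,k_{l,j})$ up to an error $1/m$. Merge these sequences into one list $k_1,k_2,\dots$, in which $k_{l,j}$ has position at most $(l+j)^2$.

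**Stage 2 (random rescaling).** Let $r=\lceil m/\log n\rceil$. Let $\mathcal E(\theta)$ be the exponential distribution with mean $\theta$, with $\mathcal E(0)$ the point mass at zero. Let $\pi_*$ be the uniform mixture of the $2n+2$ distributions $\mathcal E(0)$ and $\mathcal E(e^j)$, $j=-n,\dots,n$. Put

$$\pi(\theta):=(1-1/n)\,\mathcal E(\theta)+\pi_*/n.$$

For each $k$ in the list, generate weights $\omega=(\alpha_t,\beta_t)_{t\le r}$ sequentially. Given the first $t$ pairs of weights, set

$$U_t(x):=\frac1t\sum_{j\le t}k(x,y_j)\beta_j,\qquad V_t(y):=\frac1t\sum_{i\le t}\alpha_ik(x_i,y),$$

with $U_0=V_0=0$. Using the convention $1/0:=0$, draw independently

$$\alpha_{t+1}\sim\pi(1/U_t(x_{t+1})),\qquad\beta_{t+1}\sim\pi(1/V_t(y_{t+1})).$$

The output is $k^\omega(x,y):=k(x,y)/(U_r(x)V_r(y))$. Independent repetitions on the same grid give $k^{(1)},k^{(2)},\dots$.

**Stage 3 (trimming).** For a function $g$ and a query point $(x,y)$, replace $(x_m,y_m)$ by $(x,y)$ and form the matrix $(g(x_i,y_j))_{i,j\le m}$. Call its rows and columns *lines*. Set as few lines as possible to zero so that every line has sum at most $6m$. Define $\mathcal Tg(x,y)\in[0,6m]$ as the resulting $(m,m)$ entry, averaged over all optimal sets of lines. The candidates are $f_{(l,s)}:=\mathcal Tk_l^{(s)}$.

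**Stage 4 (selection).** Let $\kappa$ be the projection of $\mathbb R$ onto $[-150,150]$. With $0/0:=0$, define

$$\widehat Q(w):=\frac1m\sum_i\kappa\Big(\frac1m\sum_jw(x_i,y_j)\Big),\qquad T(f,f'):=4P_m\frac{\sqrt{f'}-\sqrt f}{\sqrt{f'}+\sqrt f}-\widehat Q(f'-f).$$

Let $\lambda=10^{-5}$ and $\mathrm{pen}(l,s):=2\log(2ls)/(\lambda m)$. Choose the index $\widehat\iota$ to minimize

$$\Upsilon(\iota):=\mathrm{pen}(\iota)+\sup_{\iota'}\{T(f_\iota,f_{\iota'})-\mathrm{pen}(\iota')\}.$$

A minimizer exists because $T$ is bounded and the penalty tends to infinity. The first term of $T$ equals $4P_m\tanh(\frac14\log(f'/f))$, so $T$ is a bounded version of the likelihood comparison behind MLMI.

**Stage 5 (trimming again).** Output $\widehat g:=\mathcal Tf_{\widehat\iota}$, using the last grid.

### 2.3 Convergence Bound

We assume only that the target and the estimator are well defined.

**Assumption 1**

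1. $P$ is absolutely continuous with respect to $Q$.
2. Each $\mathcal G_l$ is a non-empty set of measurable functions with values in $[0,\infty)$. The choices in Stage 1 are made measurably, which is always possible for countable models.

The following results are proved in the Appendix. Expectations include the randomization in Stage 2.

**Theorem 1** *Under Assumption 1, for every $l$, every $g\in\mathcal G_l$, every $\epsilon>0$, and all measurable $a(x),b(y)$ with values in $[0,1]$,*

$$\mathbb E\,h_Q^2(\widehat g,g_0)\le C\Big\{h_Q^2\big(a(g\wedge n)b,\,g_0\big)+\epsilon^2+\frac{\log N_{[]}(\epsilon,\mathcal G_l,h_Q)+\log l}n+\rho_n\Big\}.$$

**Corollary 2** *Let $\mathcal G$ be a cone of non-negative functions, let $\mathcal G^M:=\{g\in\mathcal G:\|g\|_\infty\le M\}$, and take $\mathcal G_l=\mathcal G^l$. Suppose that*

$$\log N_{[]}(\epsilon,\mathcal G^M,h_Q)\le K(\sqrt M/\epsilon)^\gamma\qquad(\epsilon>0)$$

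*for some $K,\gamma>0$ and some integer $1\le M\le n$. Then, under Assumption 1,*

$$\mathbb E\,h_Q^2(\widehat g,g_0)\le C\Big\{\inf_{g\in\mathcal G^M,\ 0\le a,b\le1}h_Q^2(agb,g_0)+\Big(\frac{KM^{\gamma/2}}n\Big)^{\frac2{2+\gamma}}+\frac{M\log n}n\Big\}.$$

The estimator does not use $K$, $\gamma$, $M$ or the brackets. Since $\mathcal G$ is a cone, any bounded factors are covered by increasing $M$. The truncation at $n$ in Theorem 1 is harmless when $a=b=1$, because $h_Q(g\wedge n,g_0)\le h_Q(g,g_0)+\sqrt{\chi_n}$.

Corollary 2 contains the bound (1). Under their assumptions, Suzuki et al. (2008, Appendix, Step 2) show that $g_n^*\in\mathcal G^M$ for a fixed $M$ with probability tending to one. Taking $a=b=1$ then gives (1) for $\widehat g$. Of their hypotheses, only the entropy inequality is retained, without the restriction $\gamma<2$.

If the list is supplied in advance, the factors may be exponentially large.

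**Theorem 3** *Let $P\ll Q$, and apply Stages 2–5 to a fixed list $k_1,k_2,\dots$ of measurable functions with values in $[0,\infty)$. For every $l$ and all measurable $a,b$ with values in $\{0\}\cup[e^{-n},e^n]$,*

$$\mathbb E\,h_Q^2(\widehat g,g_0)\le C\Big\{h_Q^2(ak_lb,g_0)+\frac{\log l}n+\rho_n\Big\}.$$

The main new device is Stage 2. Both marginals of $g_0$ equal one, so $a$ at a new point can be predicted from earlier values of $b$, and conversely. It suffices to know those values up to independent multiplicative noise of constant size, since the noise averages out. Noisy values of $a$ and $b$ are consequently cheap to encode one after another. This coding cost takes the place of an entropy bound for the factors.

### 2.4 Lower Bound

The next theorem shows that $\chi_n$ is the right measure of difficulty for every dependence structure, even when that structure is known and only one factor is free.

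**Theorem 4** *Let $n\ge2$, and let $P$ be any distribution with a ratio $g_0$. There is a prior on distributions $P'$, each with a ratio of the form $g_0'=a(x)g_0(x,y)$, such that $\mathbb E\chi_n(P')\le C\chi_n(P)$ and*

$$\mathbb E\,h_{Q'}^2(\widetilde g,g_0')\ge c\,\chi_n(P)-1/n$$

*for every estimator $\widetilde g$ based on $n$ pairs from $P'$. Here $Q'$ is the product of the marginals of $P'$, and the expectations include the prior.*

If $g_0\le e^n$, Theorem 3 bounds the Bayes risk under the same prior by $C\chi_n(P)\log n$, as shown at the end of the Appendix. The two bounds thus agree up to a factor $\log n$ once $n\chi_n$ exceeds a universal constant. Some subtracted term is needed, since $g_0=1$ forces $g_0'=1$.

## 3. Relation to Existing Methods

We now compare these results with earlier ones and identify the ideas we have borrowed.

### 3.1 Direct Density Ratio Estimation

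Sugiyama et al. (2008) obtained a two-sample analogue of (1) for ratios bounded above and below. Nguyen et al. (2010, Theorem 2) proved the rate $n^{-1/(2+\gamma)}$ for a bounded, correctly specified model with $\gamma<2$. Xu et al. (2025), Liu et al. (2026) and Liu and Guo (2026) treat unbounded ratios under tail or moment conditions and regularity assumptions. These two-sample results have no counterpart of the marginal factors, which come from the product structure of $Q$.

### 3.2 Robust Hellinger Estimation

The $\rho$-estimators of Baraud et al. (2017) and Baraud and Birgé (2018) satisfy Hellinger oracle inequalities without conditions on the true distribution. The bounded substitute for the logarithm and the min–max rule in Stage 4 are theirs, and Baraud (2011) gives related tests for unnormalized intensities. Kaji (2026) relaxes likelihood ratio conditions for sieve maximum likelihood.

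In density estimation, the candidates can be normalized exactly. Here $Q$ is unknown, and a candidate may put large mass on rows or columns that were never sampled. The clipping and trimming above deal with this difficulty.

### 3.3 Matrix Scaling and Entropic Optimal Transport

Models of the form $a(x)k(x,y)b(y)$ are known as odds ratio models (Chen, 2007). The InfoNCE criterion (van den Oord et al., 2018) is invariant under one of the two factors. In entropic optimal transport, $-\log k$ is a known cost and the factors are estimated from unpaired samples. For bounded costs, Rigollet and Stromme (2022, Theorem 5) obtained squared $L_2(Q)$ error $\mathcal O(1/n)$, with a constant exponential in the range of $\log k$. The preprint *Minimax estimation in entropic optimal transport* (2026) bounds the Hellinger risk of a coupling density by appending the query point to the samples. Stage 3 uses the same exchangeability device.

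No result for unpaired samples can give Theorem 3. On $\{0,1\}^2$, take $k=\mathbf 1\{x\le y\}$ and put masses $\frac12-t,\ t,\ \frac12$ on $(0,0),(0,1),(1,1)$. Then $g_0=akb\le2$. Independent marginal samples cannot reliably distinguish $t=n^{-1/2}$ from $t=2n^{-1/2}$, and the two ratios have squared Hellinger distance of order $n^{-1/2}$. With pairs, Theorem 3 gives $\mathcal O(\log n/n)$.

### 3.4 Discussions

Table 1 compares the closest guarantees. To our knowledge, Theorem 1 is the first that allows an arbitrary misspecified model and two free marginal factors with no condition on $g_0$.

Table 1: Convergence guarantees for the density ratio.

| | Condition on $g_0$ | Model | Free factors |
|---|---|---|---|
| Suzuki et al. (2008) | Bounded, comparable to $g_n^*$ | Bounded basis, $\gamma<2$ | A constant |
| Nguyen et al. (2010) | In the model | Bounded, $\gamma<2$ | None |
| Rigollet and Stromme (2022) | Exactly $akb$ | One $k$, $\log k$ bounded | $a(x)b(y)$ |
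| Theorem 1 | **None** | **Arbitrary, any $\gamma$** | $a(x)b(y)$ |

Several other ingredients have precedents. Stage 1 is farthest-point traversal (Gonzalez, 1985). The recursion in Stage 2 resembles online Sinkhorn iterations (Mensch and Peyré, 2020). Its analysis uses cumulative Kullback–Leibler risk as in Yang and Barron (1999), and coding by the index of a random draw as in Harsha et al. (2010). Deleting heavy lines is familiar from sparse random graphs (Feige and Ofek, 2005).

## 4. Examples

**(a) A known conditional density.** Let the only basis function be the true $p(y|x)$ on $[0,1]^2$, assumed bounded above and away from zero. All hypotheses of (1) hold. MLMI returns a multiple of $p(y|x)$, so it is inconsistent unless $p(y)$ is constant. For the same cone, Theorem 1 with $\epsilon=n^{-1/2}$ gives risk $\mathcal O(\log n/n)$.

**(b) Dependence through a score.** Let $k_0\ge0$ and $s(x,y)\in[0,1]^q$ be known measurable functions. Suppose that

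$$g_0=a(x)\,k_0(x,y)\,e^{u(s(x,y))}\,b(y),$$

with $a,b$ as in Theorem 3 and $u$ in a given Hölder ball of order $\beta>0$. This ball has a uniform $\epsilon$-net $(u_l)$ of log-cardinality $\mathcal O(\epsilon^{-q/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The list $k_0e^{u_l\circ s}$ has approximation error at most $(e^{\epsilon/2}-1)^2$. Optimizing $\epsilon$ gives

$$\mathbb E\,h_Q^2(\widehat g,g_0)=\mathcal O\big(n^{-2\beta/(2\beta+q)}+\rho_n\big).$$

No smoothness of $k_0,s,a,b$ or the marginals is needed, and the dimensions of $x$ and $y$ enter only through $\rho_n$.

**(c) Sharpness of the exponent.** Take $\beta=2/\gamma$ and the cone generated by the functions on $[0,1]^2$ that have values in $[1/2,3/2]$ and lie in a sufficiently large $\beta$-Hölder ball. It satisfies the entropy condition of Corollary 2. Let $\phi\ne0$ be smooth, with integral zero and support in $(0,1)$. For small $\delta>0$, the cone contains the densities

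$$1+\delta L^{-\beta}\sum_{0\le i,j<L}\pm\,\phi(Lx-i)\phi(Ly-j),$$

all of which have uniform marginals. The classical application of Assouad's lemma (Tsybakov, 2009, Chapter 2), with $L\asymp n^{1/(2\beta+2)}$, gives minimax risk at least of order $L^{-2\beta}\asymp n^{-2/(2+\gamma)}$.

## 5. Conclusions

A model for the density ratio of mutual information needs to be accurate only up to marginal factors. The resulting bound contains that of Suzuki et al. (2008), holds without their boundedness conditions, and covers every entropy exponent. Two questions remain open: whether the logarithm in $\rho_n$ can be removed, and whether a computationally efficient estimator can achieve the same bound.

## Appendix: Proofs

### Proof of Theorems 1 and 3

Write $h=h_Q$, and let $Q_mw:=m^{-2}\sum_{i,j}w(x_i,y_j)$ on the grid under discussion. The *marginals* of $w$ are the functions $\int w\,\mathrm d\nu$ and $\int w\,\mathrm d\mu$. Those of $g_0$ equal one. Statements about fixed functions are understood almost everywhere. For $w\ge0$, define

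$$\Phi(w):=\inf_{A,B}\{\mu(A)+\nu(B)+Q(w\mathbf 1_{A^c\times B^c})\},\qquad d(g,g'):=\Phi((\sqrt g-\sqrt{g'})^2).$$

The functional $\Phi$ is monotone and subadditive, and $\Phi(w)\le\min\{1,Qw\}$. The same holds for $\Phi_m$ with $Q_m$.

**Step 1: Two preliminary facts.**

For fixed $x$ and an integer $t\ge1$, put

$$\tau:=\int g_0\mathbf 1\{g_0>t\}\,\mathrm d\nu,\qquad v:=\frac1t\int g_0^2\mathbf 1\{g_0\le t\}\,\mathrm d\nu,\qquad\chi_t(x):=\tau+v.$$

Then $\chi_t(x)\le1$ and $\int\chi_t(x)\,\mathrm d\mu=\chi_t$. Let $S_t(x):=t^{-1}\sum_{j\le t}\zeta_jg_0(x,y_j)$, where the $\zeta_j$ either all equal one or are i.i.d. $\mathcal E(1)$ and independent of the $y_j$. The first fact is

$$\mathbb E(\sqrt{S_t(x)}-1)^2\le4\chi_t(x),\qquad\Pr(S_t(x)<1/2)\le C\chi_t(x)^2.\tag{3}$$

Write $S_t=S'+S''$, where $S'$ collects the terms with $g_0\le t$. Then $\mathbb ES''=\tau$ and $\mathbb ES'=1-\tau$, and the second moments of the summands of $S'$ add up to at most $2v$. The first bound follows from $(\sqrt{S_t}-1)^2\le2S''+2(S'-1)^2$. The second is trivial if $\chi_t(x)>1/4$. Otherwise $\mathbb ES'\ge3/4$, and Chernoff's method with $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\Pr(S'<1/2)\le e^{-1/(64v)}\le Cv^2$.

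The second fact is that, for bounded $w\ge0$, there are a function $0\le u\le w$ with marginals at most one and sets $A,B$ such that

$$\mu(A)+\nu(B)\le4Qu,\qquad u=w\ \text{ on }A^c\times B^c.\tag{4}$$

In particular, $\Phi(w)\le5Qu$. To prove this, maximize $Qu$ over all $0\le u\le w$ with marginals at most one, a weakly compact subset of $L_2(Q)$. Let $A$ and $B$ be the sets where the respective marginals of the maximizer exceed $1/2$. Markov's inequality gives the first claim. The function $u+\min\{w-u,1/2\}\mathbf 1_{A^c\times B^c}$ is still feasible, so maximality gives the second.

**Step 2: Accuracy of the list.**

Let $N=N_{[]}(\epsilon,\mathcal G_l,h)<\infty$ and $g\in\mathcal G_l$. We show that

$$\mathbb E\min_{j\le N}d(k_{l,j},g\wedge n)\le C\{\epsilon^2+\log(2N)/m\}.\tag{5}$$

First fix $0\le w\le n$. By the max-flow min-cut theorem, $Z:=m\Phi_m(w)$ is the maximum of $\sum z_{ij}$ over matrices with $0\le z_{ij}\le w(x_i,y_j)/m$ and line sums at most one. Take $u$ from (4), and let $u_{i\cdot},u_{\cdot j}$ be its row and column averages on the grid. The matrix

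$$z_{ij}=\frac{u(x_i,y_j)}{m(1+u_{i\cdot}+u_{\cdot j})}$$

is feasible, and $\mathbb E[1+u_{i\cdot}+u_{\cdot j}\mid x_i,y_j]\le3+2n/m\le47$. Jensen's inequality gives $\mathbb EZ\ge mQu/47$. Hence

$$\Phi(w)/235\le\mathbb E\Phi_m(w)\le Qw.\tag{6}$$

We use the self-bounding inequality of McDiarmid and Reed (2006) in the following form. Let $Z\ge0$ be a function of independent variables, and let $Z_\ell$ not depend on the $\ell$-th variable. If $0\le Z-Z_\ell\le1$ and $\sum_\ell(Z-Z_\ell)\le2Z$, then

$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\{-t^2/(4\mathbb EZ+4t)\}\qquad(t>0).$$

Here let $Z_\ell$ be the maximum with line $\ell$ removed. The conditions hold because $Z-Z_\ell$ is at most the sum of an optimal matrix along that line. Therefore

$$\Pr(|Z-\mathbb EZ|\ge\mathbb EZ/2+t)\le2e^{-t/12}.$$

By (6) and a union bound, for any $2N$ fixed functions with values in $[0,n]$ there is a random $R\ge0$ with $\mathbb ER\le C\log(2N)/m$ such that each of them satisfies

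$$\Phi_m(w)\le\tfrac32Qw+R,\qquad\Phi(w)\le470(\Phi_m(w)+R).\tag{7}$$

Now truncate $g$ and the $N$ brackets at $n$, which does not enlarge the brackets. For the $i$-th bracket, let $w_i=(\sqrt{\overline g_i}-\sqrt{\underline g_i})^2$, and let $w_i'$ be the pointwise squared distance from $\sqrt g$ to $[\sqrt{\underline g_i},\sqrt{\overline g_i}]$. Apply (7) to these $2N$ functions. Two of $k_{l,1},\dots,k_{l,N+1}$ lie in the same bracket. By the rule used to choose the later of them, some $j\le N$ satisfies

$$d_m(k_{l,j},g)\le\tfrac32\epsilon^2+R+1/m.$$

If $k_{l,j}$ lies in bracket $i$, then $w_i'\le(\sqrt{k_{l,j}}-\sqrt g)^2\le2w_i+2w_i'$. Hence

$$d(k_{l,j},g)\le2\epsilon^2+2\Phi(w_i')\le2\epsilon^2+940\,(d_m(k_{l,j},g)+R),$$

which proves (5).

**Step 3: Cost of the marginal factors.**

Fix $k$, take $a,b$ as in Theorem 3, and let $\eta=h^2(akb,g_0)<\infty$. We show that

$$\mathbb E\min_s\{d(k^{(s)},g_0)+(\log s)/m\}\le C(\eta+\chi_r).\tag{8}$$

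Condition on the grid. Let $\Pi$ be the law of $\omega$, and put $D(\omega)=d(k^\omega,g_0)$ and $z=\int e^{-mD}\mathrm d\Pi$. For independent draws $\omega_s$ and any real $t$,

$$\Pr\big(\min_s\{mD(\omega_s)+\log s\}>t\big)\le\exp\Big(-\int\lfloor e^{t-mD}\rfloor\mathrm d\Pi\Big)\le\exp(1-ze^t).$$

Integrating over $t\ge-\log z$ bounds the expected minimum by $1-\log z$. By Jensen's inequality, every probability law $\Lambda$ satisfies

$$1-\log z\le1+m\int D\,\mathrm d\Lambda+\mathrm{KL}(\Lambda\|\Pi).\tag{9}$$

Choose $\Lambda$ to be the law of $\alpha_t=a(x_t)\xi_t$ and $\beta_t=b(y_t)\zeta_t$, with independent $\xi_t,\zeta_t\sim\mathcal E(1)$. For the rest of this step, expectations refer to the grid and to $\omega\sim\Lambda$.

Put $\bar U_t=aU_t$ and $\bar V_t=bV_t$. Then $\bar U_t(x)=t^{-1}\sum_{j\le t}\zeta_j(akb)(x,y_j)$, and the Euclidean triangle inequality gives

$$\big(\sqrt{\bar U_t(x)}-\sqrt{S_t(x)}\big)^2\le\frac1t\sum_{j\le t}\zeta_j(\sqrt{akb}-\sqrt{g_0})^2(x,y_j).$$

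For an independent $x\sim\mu$, the right side has mean $\eta$. By (3) and Markov's inequality,

$$\mathbb E\big(\sqrt{\bar U_t(x)}-1\big)^2\le2\eta+8\chi_t,\qquad\Pr(\bar U_t(x)<1/4)\le C\eta+C\int\chi_t(x)^2\mathrm d\mu.\tag{10}$$

The symmetric bounds hold for $\bar V_t$.

*The distance term in (9).* Let $A=\{\bar U_r\notin[1/4,4]\}$ and $B=\{\bar V_r\notin[1/4,4]\}$. Then $\mu(A)\le4\int(\sqrt{\bar U_r}-1)^2\mathrm d\mu$, and likewise for $B$. On $A^c\times B^c$ we have $k^\omega=akb/(\bar U_r\bar V_r)$, so

$$|\sqrt{k^\omega}-\sqrt{g_0}|\le4|\sqrt{akb}-\sqrt{g_0}|+8\sqrt{g_0}\,\big(|\sqrt{\bar U_r}-1|+|\sqrt{\bar V_r}-1|\big).$$

Square and integrate, using that $g_0$ has unit marginals. By (10), $\mathbb ED\le C(\eta+\chi_r)$.

*The divergence term in (9).* By the chain rule, $\mathbb E\,\mathrm{KL}(\Lambda\|\Pi)$ is the sum over $0\le t<r$ of the expectations of

$$\mathrm{KL}\big(\mathcal E(a(x_{t+1}))\,\big\|\,\pi(1/U_t(x_{t+1}))\big)\tag{11}$$

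and of the symmetric terms. The divergence to a mixture is at most the divergence to any component plus the logarithm of that component's inverse weight. Also,

$$\mathrm{KL}(\mathcal E(\theta)\|\mathcal E(\theta'))=\theta/\theta'-1-\log(\theta/\theta')\qquad(\theta,\theta'>0).$$

Using the component $\mathcal E(0)$ or $\mathcal E(e^{\lceil\log a(x_{t+1})\rceil})$ of $\pi_*$, we see that (11) never exceeds $1+\log(n(2n+2))\le C\log n$. If $\bar U:=\bar U_t(x_{t+1})\ge1/4$, the main component gives the bound

$$\bar U-1-\log\bar U+2/n\le C(\sqrt{\bar U}-1)^2+2/n.$$

Under $\Lambda$, the function $\bar U_t$ is independent of $x_{t+1}$. For $t\ge1$, (10) therefore bounds the expectation of (11) by

$$C\Big\{\eta\log n+\chi_t+\log n\int\chi_t(x)^2\mathrm d\mu+\frac1n\Big\}.$$

Monotonicity of $t\chi_t$ gives $\sum_{t=1}^r\chi_t\le r\chi_r(1+\log r)$. By Jensen's inequality and $\int_0^\infty\min\{1,g_0/t\}^2\mathrm dt=2g_0$,

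$$\sum_{t=1}^r\int\chi_t(x)^2\mathrm d\mu\le P\sum_{t=1}^r\min\{1,g_0/t\}^2\le P\min\{r,2g_0\}\le2r\chi_r.$$

The term $t=0$ and the terms $1/n$ are absorbed by (2). Thus

$$\mathbb E\,\mathrm{KL}(\Lambda\|\Pi)\le Cr(\eta+\chi_r)\log n\le Cm(\eta+\chi_r).$$

Substituting into (9) and using $1/m\le2\chi_r$ proves (8).

**Step 4: Effect of trimming.**

For every fixed $g\ge0$, we show that

$$\mathbb E\,h^2(\mathcal Tg,g_0)\le C\{d(g,g_0)+\chi_m\}.\tag{12}$$

Draw the query point from $Q$. The rows are then exchangeable, as are the columns, and the averaged trimmed matrix is equivariant under their permutations. The left side of (12) therefore equals the expected average error over all entries of that matrix. Since $u\mapsto(\sqrt u-\sqrt{g_0})^2$ is convex, it suffices to bound $Q_m(\sqrt u-\sqrt{g_0})^2$ uniformly over the optimally trimmed matrices $u$.

Fix $A,B$, and let $\mathcal L_0$ consist of the rows with $x_i\in A$ and the columns with $y_j\in B$. Put $w=(\sqrt g-\sqrt{g_0})^2\mathbf 1_{A^c\times B^c}$. Let $s_\ell$ and $w_\ell$ be the averages of $g_0$ and $w$ along line $\ell$, and put $\Gamma=m^{-1}\sum_\ell(\sqrt{s_\ell}-1)^2$. By (3), $\mathbb E\Gamma\le8\chi_m$.

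After $\mathcal L_0$ is set to zero, line $\ell$ has average at most $2s_\ell+2w_\ell$. This exceeds $6$ only if $s_\ell>2$ or $w_\ell>1$, which holds for at most $m(6\Gamma+2Q_mw)$ lines. Setting these to zero as well gives a feasible trimming. Hence the union $\mathcal L$ of $\mathcal L_0$ with any optimal set of lines satisfies

$$|\mathcal L|\le2|\mathcal L_0|+m(6\Gamma+2Q_mw).$$

Outside $\mathcal L$, the error $(\sqrt u-\sqrt{g_0})^2$ equals $w$. Along any line $\ell$, its average is at most $6+s_\ell\le8+2(\sqrt{s_\ell}-1)^2$. Therefore

$$Q_m(\sqrt u-\sqrt{g_0})^2\le Q_mw+8|\mathcal L|/m+2\Gamma.$$

Taking expectations and then the infimum over $A,B$ proves (12).

**Step 5: Accuracy of the selection.**

Treat the candidates as fixed. For any index $\iota_0$, let $f=f_{\iota_0}$ and $H=h^2(f,g_0)$. We show that

$$\mathbb E\,d(f_{\widehat\iota},g_0)\le C\{H+\mathrm{pen}(\iota_0)\}.\tag{13}$$

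*Reduction to bounded marginals.* We use the elementary implication

$$z\ge49g_0\ \Longrightarrow\ (\sqrt z-\sqrt{g_0})^2\ge\max\{z/2,\,36g_0\}.\tag{14}$$

Let $f^\flat=f\wedge49g_0$. Then $h^2(f^\flat,g_0)\le H$ and $Q(f-f^\flat)\le2H$.

For another candidate $f'$, let $u$ be given by (4) applied to $(f'-49g_0)_+$. Define

$$f''=(f'\wedge49g_0)+u\le f',\qquad H''=h^2(f'',g_0).$$

The marginals of $f''$ and $f^\flat$ are at most $50$. Wherever $u>0$ or $f''\ne f'$, we have $f''\ge49g_0$. Thus (14) gives $Qu\le2H''$, and (4) gives

$$d(f',g_0)\le4Qu+H''\le9H''.\tag{15}$$

Put $\psi=(\sqrt{f'}-\sqrt f)/(\sqrt{f'}+\sqrt f)$ and $w=f''-f^\flat$. Since $\kappa$ is non-decreasing and $1$-Lipschitz,

$$T(f,f')\le T^*+Q_m(f-f^\flat),\qquad T^*:=4P_m\psi-\widehat Q(w).\tag{16}$$

*Mean and variance.* Write $p=\sqrt{g_0}$, $q=\sqrt f$, $q'=\sqrt{f''}$, $z=(q+q')/2$ and $\psi''=(q'-q)/(q'+q)$. Direct calculation, together with $|\psi''|\le1$, gives

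$$\begin{aligned}4p^2\psi''-(q'^2-q^2)&=2(p-q)^2-2(p-q')^2+4\psi''(p-z)^2\\&\le5(p-q)^2-\tfrac12(p-q')^2,\\p^2\psi''^2&\le2(p-z)^2+2z^2\psi''^2=(p-q)^2+(p-q')^2.\end{aligned}$$

Where $\psi\ne\psi''$, (14) gives $p^2\le(p-q')^2/36$, so $4p^2|\psi-\psi''|\le\frac29(p-q')^2$. Since $w\ge f''-f$, integration yields

$$4P\psi-Qw\le5H-H''/4,\qquad P\psi^2\le H+H''.\tag{17}$$

*Exponential moment.* Let $\sigma^2=h^2(f'',f^\flat)\le2(H+H'')$. Each marginal of $|w|$ is at most $100$ and, by Cauchy–Schwarz, has second moment at most $200\sigma^2$. The candidates are bounded by $6m$, so $Qw^2\le24m\sigma^2$.

Let $S(x)=m^{-1}\sum_jw(x,y_j)$. Its mean lies in $[-50,50]$, so $|S-\kappa(S)|\le(S-\mathbb ES)^2/400$. Since $\int\operatorname{Var}S\,\mathrm d\mu\le24\sigma^2$, we obtain

$$\mathbb E\int\kappa(S)\,\mathrm d\mu\ge Qw-0.06\,\sigma^2,\qquad\mathbb E\int\kappa(S)^2\mathrm d\mu\le224\,\sigma^2.$$

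We apply the inequality $\log\mathbb Ee^Z\le\mathbb EZ+\mathbb EZ^2$, valid for $|Z|\le1$, three times. First, conditionally on the $y_j$,

$$\mathbb E[e^{-\lambda m\widehat Q(w)}\mid y_1,\dots,y_m]\le e^{\lambda F},\qquad F:=m\int\{-\kappa(S)+\lambda\kappa(S)^2\}\mathrm d\mu.$$

Removing the $j$-th summand from $S$ changes $F$ by at most $3\int|w(x,y_j)|\,\mathrm d\mu(x)$. The Doob martingale increments of $F$ are therefore bounded by $600$, with conditional second moments at most $1800\sigma^2$. Applying the inequality to these increments gives

$$\log\mathbb Ee^{\lambda F}\le\lambda\mathbb EF+1800\lambda^2m\sigma^2.$$

Finally, apply it to the independent paired block. With $\lambda=10^{-5}$, (17) and (15) yield

$$\begin{aligned}\frac1{\lambda m}\log\mathbb Ee^{\lambda mT^*}&\le4P\psi-Qw+16\lambda P\psi^2+(0.06+2024\lambda)\sigma^2\\&\le6H-H''/16\ \le\ 6H-d(f',g_0)/144.\end{aligned}\tag{18}$$

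*The selected candidate.* Define

$$W:=\sup_\iota\{T(f,f_\iota)+d(f_\iota,g_0)/144-\mathrm{pen}(\iota)\}.$$

The term $Q_m(f-f^\flat)$ in (16) does not depend on $f'$ and has mean at most $2H$. Also, $\sum_\iota e^{-\lambda m\,\mathrm{pen}(\iota)}=\sum_{l,s}(2ls)^{-2}\le1$. Summing the exponential bounds (18) and using Jensen's inequality gives $\mathbb EW\le8H$. By the antisymmetry of $T$ and the definition of $\widehat\iota$,

$$\begin{aligned}d(f_{\widehat\iota},g_0)/144&\le W+\mathrm{pen}(\widehat\iota)+T(f_{\widehat\iota},f)\le W+\Upsilon(\widehat\iota)+\mathrm{pen}(\iota_0)\\&\le W+\Upsilon(\iota_0)+\mathrm{pen}(\iota_0)\le2W+2\,\mathrm{pen}(\iota_0).\end{aligned}$$

This proves (13).

**Step 6: Combination of the bounds.**

For Theorem 3, let $s$ attain the minimum in (8) with $k=k_l$. This index is independent of the data used in Stages 3–5. Apply (12), (13) and (12) again, each conditionally on the earlier stages. This gives

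$$\mathbb Eh^2(\widehat g,g_0)\le C\,\mathbb E\Big\{d(k_l^{(s)},g_0)+\frac{\log(2ls)}m+\chi_m\Big\}.$$

Theorem 3 follows from (8), (2) and $\chi_m\le\chi_r\le22\rho_n$.

For Theorem 1, we may assume $N<\infty$. Condition on the first grid, and let $k=k_{l,j}$ attain the minimum in (5). Its position in the list is at most $(l+N)^2$. For any $A,B$, the factors

$$a'=a\,\mathbf 1_{A^c}\mathbf 1\{a\ge e^{-n}\},\qquad b'=b\,\mathbf 1_{B^c}\mathbf 1\{b\ge e^{-n}\}$$

are allowed in Theorem 3. The complement of $A^c\times B^c$ contributes at most $\mu(A)+\nu(B)$ to $h^2(a'kb',g_0)$. On $A^c\times B^c$, the bounds $k\le n$ and $a,b\le1$ give

$$|\sqrt{a'kb'}-\sqrt{g_0}|\le\sqrt{ne^{-n}}+|\sqrt k-\sqrt{g\wedge n}|+|\sqrt{a(g\wedge n)b}-\sqrt{g_0}|.$$

Hence

$$\inf_{A,B}h^2(a'kb',g_0)\le3\{ne^{-n}+d(k,g\wedge n)+h^2(a(g\wedge n)b,g_0)\}.$$

Apply Theorem 3 conditionally, and then use (5). Terms of order $1/n$ are absorbed into $\rho_n$ by (2). ■

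### Proof of Corollary 2

Apply Theorem 1 with $l=M$ and $\epsilon=(KM^{\gamma/2}/n)^{1/(2+\gamma)}$. Here $g\wedge n=g$ and $agb\le M$. On $\{g_0>4M\}$ we have $g_0\le4(\sqrt{g_0}-\sqrt{agb})^2$. Therefore $\rho_n\le4h^2(agb,g_0)+4M\log n/n$. ■

### Proof of Theorem 4

**Step 1: The prior.**

Draw $y_1',\dots,y_n'$ i.i.d. from $\nu$ and, independently, $\theta\sim\mathrm{Dirichlet}(1,\dots,1)$. Put $g_j(x)=g_0(x,y_j')$ and $S=\sum_j\theta_jg_j$. Under $P'$, draw a label $J$ from $\theta$, set $y=y_J'$, and draw $x$ from $g_J\mu$. The $x$-marginal is $S\mu$, so $g_0'=g_0/S$.

Splitting according to whether $S\ge1/4$ gives

$$\mathbb E\chi_n(P')\le4\chi_n(P)+\int\Pr(S(x)<1/4)\,\mathrm d\mu.$$

Write $\theta_j=\zeta_j/\sum_i\zeta_i$ with i.i.d. $\zeta_j\sim\mathcal E(1)$. Then $S=S_n/\bar\zeta$, where $\bar\zeta$ is the average of the $\zeta_j$. By (3) and Chebyshev's inequality, $\Pr(S(x)<1/4)\le C\chi_n(x)+1/n$. With (2), this proves $\mathbb E\chi_n(P')\le C\chi_n(P)$.

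**Step 2: Reduction to a posterior variance.**

Let $J_0$ be one additional label drawn from $\theta$. The Bayes risk equals

$$\mathbb E\int\Big(\sqrt{\widetilde g(x,y_{J_0}')S(x)}-\sqrt{g_{J_0}(x)}\Big)^2\mathrm d\mu(x).$$

Condition on all $y_j'$, the data, their labels, $J_0$, and any randomization in $\widetilde g$. Then $\theta$ is Dirichlet with parameters at least one that sum to $2n+1$. Let $\bar\theta$ be its mean and $\bar S=\sum_j\bar\theta_jg_j$. Minimizing over the value of $\widetilde g$ shows that the conditional mean of the integrand is at least $g_{J_0}\operatorname{Var}(\sqrt S)/\bar S$. Such terms are read as zero when $g_{J_0}=0$.

Let $Z$ be the difference of two conditionally independent copies of $S(x)$. The Dirichlet law is log-concave, so $Z$ is symmetric and log-concave, possibly zero. Such variables satisfy $\mathbb EZ^2\le2(\mathbb E|Z|)^2$ (Karlin et al., 1961). Together with Cauchy–Schwarz, this gives

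$$\operatorname{Var}S\le(\mathbb E|Z|)^2\le8\bar S\operatorname{Var}\sqrt S.$$

The Dirichlet variance is $\operatorname{Var}S=(\sum_j\bar\theta_jg_j^2-\bar S^2)/(2n+2)$, and $\bar\theta_j\ge1/(2n+1)$. By symmetry we may take $J_0=1$. The Bayes risk is therefore at least

$$\frac1{16(n+1)}\Big\{\frac1{2n+1}\int\sum_j\mathbb E\Big[\frac{g_1g_j^2}{\bar S^2}\,\Big|\,J_0=1\Big]\mathrm d\mu-1\Big\}.\tag{19}$$

**Step 3: Evaluation.**

The labels are independent of the $y_j'$, and $\mathbb E[\bar\theta_j\mid J_0=1]\le2/n$. Hence

$$\mathbb E[\bar S\mid J_0=1,y_1',y_j']\le1+2(g_1+g_j)/n.$$

Apply Jensen's inequality to $1/\bar S^2$, and let $\tau,v$ be as defined before (3), with $t=n$. The term $j=1$, restricted to $\{g_1>n\}$, is at least $n^2\tau/25$. Each term $j\ge2$, restricted to $\{g_1\le n,\ g_j\le n\}$, is at least $n(1-\tau)v/25$. Since $\tau,v\le1$,

$$\tau+(1-\tau)v\ge\max\{\tau,v\}\ge\chi_n(x)/2.$$

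The integral in (19) is thus at least $n(n-1)\chi_n(P)/50$, which proves the theorem. ■

To verify the remark after Theorem 4, suppose that $g_0\le e^n$ and $n\ge22$. Apply Theorem 3 to $P'$ with $k_1=g_0$, $b=1$ and $a=\mathbf 1\{S\ge e^{-n}\}/S$. The approximation error is $\int S\mathbf 1\{S<e^{-n}\}\mathrm d\mu\le e^{-n}$, and the prior mean of $\rho_n(P')$ is at most $C\chi_n(P)\log n$.
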